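# Tracing Confederates in Multi-Agent Influence Diagrams

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Some members of an organization may be confederates who secretly abandon its protocol. Antos and Pfeffer asked which agents should be feared, and which should be suspected once misreporting is seen. We study both questions for a chief who observes some variables of a finite multi-agent influence diagram over many cases. The distribution she sees has known coordinates, which we call fingerprints. Our main theorem says that, for almost all parameters, confederates can make arbitrary small and independent changes to all the fingerprints to which they can route enough bits. The routing condition is also necessary, up to an additive number of bits per hidden variable.

When the hidden variables have sufficiently large domains, with an explicit bound, this gives exact graphical answers for every diagram and almost all parameters. The groups that can explain a small anomaly are the hitting sets of the altered fingerprints. Polynomial-time tests decide whose small deviations a colluding group can imitate, and who can do harm without leaving any trace. Under regular priors, the posterior odds between groups that explain a small anomaly follow a power law whose exponent is read from the graph and the observed domain sizes.

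**Categories and Subject Descriptors:** I.2 [Artificial Intelligence]: Multiagent systems

**General Terms:** Economics, Security, Theory

**Keywords:** reasoning patterns, influence diagrams, confederates, hidden variables, blame

## 1. INTRODUCTION

Large organizations, whether staffed by people or by software, run on work that nobody at the top can inspect. Information is gathered, summarized and passed along, and only a few of the resulting reports reach the person in charge. If those reports begin to look unusual, she must decide whom to suspect without having seen what most of her agents knew or did.

Antos and Pfeffer [2] describe an intelligence agency in this position. Two of its members may be confederates who want it to fail. They ask which pairs are to be feared, and which pairs are likely to be guilty once misreporting has been observed. An equilibrium analysis would require all the numbers in the game, and agreement on an equilibrium among agents who may not even share a prior. They propose instead to read the answers from the graph, using the reasoning patterns of [11]. Their discussion is informal and leaves open whether the graph determines the answers.

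There is good reason to doubt that it does. The graph shows where a confederate's influence might travel. To frame a colleague, however, he must reproduce *every* statistical effect of that colleague's misconduct while producing no other effect. He must do this by changing only his own behavior, in a world whose other mechanisms are fixed and may be known to the chief.

In this paper we show when he can. The chief's data can be decomposed into fingerprints, each depending on a definite territory in the graph. A confederate outside the territory cannot alter the fingerprint. We prove a converse: for almost all parameters, a confederate inside it who has enough bandwidth can move the fingerprint a little in any direction. Moreover, this can be done independently for all such fingerprints at once. The bandwidth condition is a network flow, and it is necessary up to an additive number of bits per hidden variable.

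The condition holds automatically if each hidden variable carries at least $4\ell+4$ bits, where $\ell$ is the length of the chief's record of one case. In that regime, for every graph and almost all parameters, we determine who can explain a small anomaly, who can frame whom, whom a Bayesian chief will come to blame, and who can do harm unseen.

Section 2 gives the model and Section 3 reviews the fingerprints. Section 4 proves the main theorem. Sections 5 and 6 apply it to the questions of blame and fear, and Section 7 concludes.

### Related Work

Fudenberg, Levine and Maskin [7] and Rahman [12] express the detection and attribution of deviations as linear or convex conditions on a given table of signal probabilities. We derive such conditions from the graph. Alon et al. [1] identify a deviator when actions are observed. Recent work bounds the damage done by insiders at a given level of stealth [8], and treats framing through actual causation in recorded executions [4].

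The fingerprints are not new. They are built from the factors of Tian and Pearl [18], and are a version of the parameters of the nested Markov model [6, 14]. The closest result to ours is Evans's theorem [5] that a discrete network with unrestricted hidden variables has the full dimension of that model. Like Evans, we isolate interaction terms at a uniform distribution. His theorem lets all the mechanisms vary, so it does not say what a few agents can do inside a given world. Ours lets any chosen subset vary while the rest are frozen, and gives a nearly sharp condition on the hidden domains. Sufficient domain sizes for hidden root variables, again with all mechanisms free, appear in [15]. Routing information along paths to bound a rank is a standard idea for tensor networks [3]. Here the tables must also be normalized, and one network must serve all fingerprints simultaneously.

Jaber et al. [9] study unknown intervention targets through invariant conditional distributions. Fingerprints include invariants of a more general kind, and our converse shows that no further equality test exists in the regime above. The use of hitting sets for diagnosis goes back to Reiter [13].

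## 2. GAMES WITH CONFEDERATES

Let $G$ be the directed acyclic graph on the chance and decision nodes $V$ of a multi-agent influence diagram [10]. Node $v$ takes values in $\{0,\dots,n_v-1\}$, where $n_v\ge2$. Its **family** $\mathbf{Fa}(v)$ consists of $v$ and its parents. Its **mechanism** $P_v(x_v\mid x_{\mathbf{Pa}(v)})$ is a conditional probability table. At a decision node this is the protocol that a loyal agent follows.

An **honest model** gives every node a strictly positive mechanism. "Almost every" honest model means all but a set of Lebesgue measure zero, with the graph and domains fixed.

The chief observes a set $O\subseteq V$ of $m\ge1$ nodes. The others are **hidden**. Over many independent cases she learns the distribution of the observed variables, which we call the **law**. Put
$$k_a=\lceil\log_2 n_a\rceil,\qquad \ell=\sum_{a\in O}k_a .$$
A hidden variable $h$ is **wide** if $\log_2 n_h\ge \ell+3m+4$. Since $m\le\ell$, having $4\ell+4$ bits is enough.

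Confederates occupy a nonempty set $K\subseteq V$. We allow chance nodes in $K$, to cover tampered sensors. A **deviation** replaces the mechanisms of $K$ by any others with the same parents. We assume nothing about the confederates' utilities or beliefs, so all their behavior strategies are included, whether in equilibrium or not.

As an example, suppose that agent 0 writes a long briefing, which agents 1 and 3 read and the chief never sees. Agent 1 files a report. Agent 2 reads only this report and issues an order. Agent 3 receives the order and acts. The edges are
$$0\to1,\qquad 0\to3,\qquad 1\to2,\qquad 2\to3 .$$
The observed nodes $O=\{1,2,3\}$ are binary, and node 0 is wide.

## 3. FINGERPRINTS

This section restates ideas from [6, 14, 18] in the form we need, with proofs.

For $S\subseteq O$, the **territory** $T(S)$ consists of $S$ and every hidden node with a directed path to $S$ on which only the last node is observed. Every hidden parent of a node of $T(S)$ is therefore in $T(S)$. A node **touches** $S$ if it lies in $T(S)$, and a set of nodes touches $S$ if one of its members does. We write $T(s)$ for $T(\{s\})$.

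The **inputs** $\mathrm{In}(S)$ are the observed parents of nodes of $T(S)$. They may include members of $S$. Put
$$\mathrm{Head}(S)=S\setminus \mathrm{In}(S),\qquad R(S)=S\cup\mathrm{In}(S).$$
Link two members $s,s'$ of $S$ when $T(s)\cap T(s')\neq\emptyset$. This divides $S$ into **components**, whose territories are disjoint. A set with one component is **connected**.

Define a function of $x_{R(S)}$ by
$$Q[S]=\sum_{x_{T(S)\setminus S}}\ \prod_{v\in T(S)}P_v ,\qquad Q[\emptyset]=1 .$$
Then $Q[O]$ is the law. Summing out childless nodes and separating independent sums give
$$\sum_{x_s}Q[S]=Q[S\setminus\{s\}]\quad\text{for } s\in\mathrm{Head}(S),\tag{1}$$
$$Q[S\cup S']=Q[S]\,Q[S']\quad\text{if } T(S)\cap T(S')=\emptyset.\tag{2}$$

A set is **reachable** if it can be obtained from $O$ by repeatedly deleting a head node or passing to a component. It is **intrinsic** if it is reachable and connected.

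For intrinsic $S$, let $E_S$ be the space of functions of $x_{R(S)}$ that sum to zero in each head variable. Thus
$$\dim E_S=\prod_{s\in \mathrm{Head}(S)}(n_s-1)\prod_{a\in\mathrm{In}(S)}n_a .$$
The **fingerprint** $F_S\in E_S$ is obtained from $Q[S]$ by subtracting the uniform average over each head variable in turn. It depends only on the mechanisms of nodes that touch $S$.

**Lemma 1:** *For each reachable $S$:*

*(a) $Q[S]$ is a smooth function of the law, whenever the law is positive.*

*(b) $Q[S]$ is a polynomial in the fingerprints of the intrinsic subsets of $S$.*

*These functions depend only on the graph and the observed domains.*

PROOF: (a) By (1), it suffices to recover $Q[C]$ from a positive $Q[S]$ when $C$ is a component of $S$. List $S$ in topological order as $s_1,s_2,\dots$, and let $S_j=\{s_1,\dots,s_j\}$. Since $s_j\in\mathrm{Head}(S_j)$, every $Q[S_j]$ follows from (1). By (2),
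$$\frac{Q[S_j]}{Q[S_{j-1}]}=\frac{Q[C\cap S_j]}{Q[C\cap S_{j-1}]}\quad\text{when } s_j\in C .$$
The product of these ratios is $Q[C]$.

(b) Use induction on $|S|$. If $S$ has several components, apply (2). If it is connected, (1) gives
$$F_S=Q[S]+\sum_{\emptyset\ne J\subseteq\mathrm{Head}(S)}\frac{(-1)^{|J|}}{\prod_{s\in J}n_s}\,Q[S\setminus J],\tag{3}$$
and every $S\setminus J$ is reachable. Q.E.D. $\square$

A positive law generated by the diagram and its list of fingerprints therefore determine each other. Our example has four fingerprints:

| Intrinsic set | Territory | Inputs | Dimension |
|---|---|---|---|
| $\{1\}$ | 0, 1 | none | 1 |
| $\{2\}$ | 2 | 1 | 2 |
| $\{3\}$ | 0, 3 | 2 | 2 |
| $\{1,3\}$ | 0, 1, 3 | 2 | 2 |

The third comes from $Q[\{3\}]=\sum_{x_1}P(x_1)P(x_3\mid x_1,x_2)$. Agent 1 can change both factors in this expression, but not the sum.

## 4. THE FORGING PATTERN

Let $S$ be intrinsic and let $d$ touch $S$. A **wire** from $a\in R(S)$ to $d$ is a sequence
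$$a=y_0,\ v_1,\ y_1,\ v_2,\ \dots,\ y_{r-1},\ v_r=d .$$
Here the $v_i$ are distinct nodes of $T(S)$, the variables $y_1,\dots,y_{r-1}$ are distinct and hidden, and each $\mathbf{Fa}(v_i)$ contains the variables written next to $v_i$. The wire **uses** $y_1,\dots,y_{r-1}$. Wires may run against the arrows, or between two parents of one child. Since $S$ is connected, every $a\in R(S)$ has a wire to $d$.

We say that $d$ has the **forging** pattern for $S$ if there is a collection of wires, with repetitions allowed, such that:

1. exactly $k_a$ wires run from each $a\in R(S)$ to $d$, and
2. each hidden $h\in T(S)$ is used by at most $\log_2 n_h-3m$ of them.

One maximum flow computation decides this. If the hidden variables are wide, every node that touches $S$ has the pattern.

A set $K$ **controls** a family $\mathcal S$ of intrinsic sets in an honest model if its strictly positive deviations attain every value of $(F_S)_{S\in\mathcal S}$ in some neighborhood of the honest value.

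**Theorem 1:** *Fix any graph and finite domains, a set $K$, and a family $\mathcal S$ of intrinsic sets.*

*(a) If for each $S\in\mathcal S$ some member of $K$ has the forging pattern, then $K$ controls $\mathcal S$ in almost every honest model.*

*(b) If $K$ controls $\mathcal S$ in even one honest model, then the hypothesis of (a) holds once every hidden variable is given $5m+1+\lceil\log_2|K|\rceil$ additional bits.*

PROOF OF (a): By the submersion theorem, it suffices to show that the derivative of $(F_S)_{S\in\mathcal S}$ with respect to the mechanisms of $K$ is almost always onto $\bigoplus_{S\in\mathcal S}E_S$.

The minors of this derivative are polynomials on the affine space of real tables satisfying $\sum_{x_v}P_v=1$. The honest models form an open subset of that space. It is therefore enough to find one point of the space at which the derivative is onto. Its entries are allowed to be negative.

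*Step 1: the values.* For each $S\in\mathcal S$, fix a member of $K$ with the forging pattern, and fix its wires. A **tag** is a triple
$$\theta=(S,z,e),\qquad S\in\mathcal S,\quad z\in\{\pm1\}^S,\quad e\in\{0,1\}^S .$$
There are at most $5^m$ tags.

Give each hidden $h$ a blank value $\bot$. For every tag with $h\in T(S)$, also give it the values $(\theta,\beta)$, where $\beta$ contains one bit for each wire of $S$ that uses $h$. If any such tag exists, then $n_h\ge8^m$ and the number of values needed is at most $1+(5/8)^m n_h\le n_h$. Any remaining values are untagged and receive weight zero.

At an observed variable $a$, the bit of the $j$th wire from $a$ means the $j$th binary digit of $x_a$.

*Step 2: the mechanisms.* For a tag $\theta=(S,z,e)$ and $v\in T(S)$, let $c_v^\theta(x_{\mathbf{Fa}(v)})$ be the indicator that:

- (i) every hidden variable in $\mathbf{Fa}(v)$ carries the tag $\theta$;
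- (ii) $x_s\ne e_s$ for every $s\in S\cap\mathbf{Fa}(v)$;
- (iii) whenever $v=v_i$ with $i<r$ on a wire of $S$, the variables $y_{i-1}$ and $y_i$ give that wire the same bit.

For a function $g$ of $x_{\mathbf{Fa}(v)}$ and a value $b$ of $v$, write
$$[g]_b=g-\mathbf 1[x_v=b]\sum_{x_v'}g(x_v',x_{\mathbf{Pa}(v)}) .$$
This sums to zero over $x_v$. For hidden $h$ and observed $s$, set
$$P_h=\mathbf 1[x_h=\bot]+\sum_\theta[c_h^\theta]_\bot,\qquad P_s=\frac1{n_s}+w_s,\qquad w_s=\sum_\theta z_s\,[c_s^\theta]_{e_s}.$$
Each sum runs over the tags whose set the node touches. If $s$ has no hidden parent, set $w_s=0$ instead. All these tables are normalized.

*Step 3: the directions.* Fix $S\in\mathcal S$, and let $d$ be its chosen confederate. Choose a configuration $\alpha$ of $R(S)$, and $e\in\{0,1\}^S$ with $e_s\ne\alpha_s$ for all $s\in S$.

Let $\tilde c^{\,z}$ be $c_d^{(S,z,e)}$ multiplied by the indicator that each wire arrives at $d$ carrying the corresponding digit of $\alpha$. Perturb $P_d$ in the direction
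$$\tau=\sum_{z\in\{\pm1\}^S}\Big(\prod_{s\in S\setminus\{d\}}z_s\Big)[\tilde c^{\,z}]_b ,$$
where $b=\bot$ if $d$ is hidden and $b=e_d$ otherwise. This direction preserves normalization. Write $\Delta$ for the derivative along it. We claim that, for $S'\subseteq O$,
$$\Delta Q[S']=0\quad\text{unless } S\subseteq S',\tag{4}$$
and that
$$\Delta Q[S]=2^{|S|}\prod_{s\in\mathrm{Head}(S)}\big(\mathbf 1[x_s=\alpha_s]-\mathbf 1[x_s=e_s]\big)\prod_{a\in\mathrm{In}(S)}\mathbf 1[x_a=\alpha_a].\tag{5}$$

If $d$ is observed and has no hidden parent, then $S=\{d\}$ and $Q[S]=P_d$, and both claims are immediate. Assume otherwise.

*Step 4: cancellation.* If $d\notin T(S')$, then $\Delta Q[S']=0$. Otherwise $\Delta Q[S']$ is the sum defining $Q[S']$, with $\tau$ in place of $P_d$.

Expand each remaining observed factor as $1/n_s+w_s$. Index the terms by the set $J\subseteq S'$ of nodes at which $w_s$ is chosen, including $d$ in $J$ if it is observed. In the term for $J$, sum out the hidden nodes outside $T(J)$ in reverse topological order. Each contributes 1, except that $d$ would contribute 0. We may therefore assume $d\in T(J)$. What remains is a constant times a product of sums, one for each component of $J$.

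Consider a nonzero summand for one component. The factor of each of its members $s$ forces all hidden parents of $s$ to carry one tag, whose set contains $s$. The factor of a tagged hidden node forces its own hidden parents to carry the same tag. Thus the tag is constant on the hidden nodes of $T(s)$, and hence throughout the territory of the component.

Suppose that $d$ does not touch this component. Fix one of its members $s$, and flip the sign $z_s$ in the common tag. This is an involution on the nonzero summands. It negates $w_s$ and leaves every other factor unchanged, so the sum is zero.

A surviving $J$ is therefore connected and touched by $d$. The factor $\tau$ forces its tag to have the form $(S,z,e)$, so $J\subseteq S$. If some $s\in S$ is missing from $J$, flipping $z_s$ negates $\tau$ alone, and the sum is again zero. Only $J=S$ survives, which proves (4).

*Step 5: the surviving term.* Take $S'=J=S$. Each sign that occurs now occurs twice, so summing over $z$ gives $2^{|S|}$.

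First ignore the corrections made by $[\,\cdot\,]_b$. The bits on a wire have exactly one consistent assignment if its digit of $x_a$ equals that of $\alpha_a$, and none otherwise. Condition (ii) holds at $\alpha$. The sum over all bits is thus $\mathbf 1[x_{R(S)}=\alpha]$.

Now restore the corrections. Those at hidden nodes contribute nothing, because all hidden nodes are tagged. At $s\in S\cap\mathrm{In}(S)$, the correction is supported on $x_s=e_s$, where the factor of a child of $s$ in $T(S)$ vanishes by (ii). A head variable occurs in no factor but its own, so its correction can be applied after the summation. It replaces $\mathbf 1[x_s=\alpha_s]$ by $\mathbf 1[x_s=\alpha_s]-\mathbf 1[x_s=e_s]$. This proves (5).

The functions in (5) lie in $E_S$, so they also equal $\Delta F_S$. They include a basis of $E_S$: take $e_s=0$ and $\alpha_s\ne0$ on the head, and let $\alpha$ be arbitrary on the inputs. By (4), a direction made for $S$ affects only the fingerprints of $S$ and its supersets. When $\mathcal S$ is ordered by size, the derivative on these directions is block triangular, and its diagonal blocks are onto. Hence it is onto.

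PROOF OF (b): Fix $S\in\mathcal S$. By Sard's theorem, there is a point at which the derivative of $F_S$ with respect to the mechanisms of $K$ has rank
$$\dim E_S\ \ge\ 2^{-m}\prod_{a\in R(S)}n_a .$$
For some $d\in K\cap T(S)$, the derivative with respect to $P_d$ alone has at least $1/|K|$ of this rank.

Call a set $\Gamma$ of variables from $R(S)\cup T(S)$ a **cut** if every wire to $d$ has some $y_i\in\Gamma$, possibly $y_0$. Given a cut, take the nodes of $T(S)$ whose families are joined to that of $d$ by a chain of shared hidden variables outside $\Gamma$. Each variable in these families either belongs to $\Gamma$, or is hidden and occurs in no other family of $T(S)$.

Multiplying the mechanisms of these nodes and summing out the variables of the second kind leaves a table on $\Gamma$. Since $Q[S]$ depends on $P_d$ only through this table, the rank for $d$ is at most $\prod_{v\in\Gamma}n_v$. Consequently
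$$\sum_{h\in\Gamma\setminus O}\log_2n_h\ \ge\sum_{a\in R(S)\setminus\Gamma}k_a-2m-\log_2|K| .\tag{6}$$

Give each $a\in R(S)$ a supply of $k_a$. After the enlargement, a hidden $h$ may be used by an integer number of wires that is at least $\log_2n_h+2m+\log_2|K|$, where $n_h$ is its original size. By (6), every cut containing a hidden variable has total supply and capacity at least $\sum_{a\in R(S)}k_a$. A cut without hidden variables contains all of $R(S)$, so the same holds for it. The integral max-flow min-cut theorem now provides the wires. Q.E.D. $\square$

The theorem says that fingerprints do not compete for a confederate's influence. If he has the bandwidth for each, he can forge them all at once, and he can hold some at their honest values while moving others. Taking $K=V$ with wide hidden variables recovers Evans's dimension theorem [5]. Parts (a) and (b) also locate, up to the stated number of bits, the hidden domain sizes at which that dimension is reached.

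## 5. USING FINGERPRINTS TO ASSIGN BLAME

We first ask who could have produced the evidence. Call a fingerprint **altered** if it differs from its honest value.

**Theorem 2:** *Suppose the hidden variables are wide. For almost every honest model, there is a neighborhood of the honest law in which the following holds. A law generated by the diagram can be produced by a deviation of $K$ if and only if $K$ touches every set whose fingerprint is altered.*

*The condition is necessary for every positive law, whatever the domains and the honest model.*

PROOF: A deviation preserves the fingerprints of the sets that $K$ does not touch, and by Lemma 1(a) these are functions of the law. This gives necessity.

Conversely, by Theorem 1, $K$ controls the family of all intrinsic sets it touches. Fingerprints depend continuously on the law, so near the honest law $K$ can match all of these. The others match by assumption. By Lemma 1(b), the laws agree. There are finitely many sets $K$, so one neighborhood serves them all. Q.E.D. $\square$

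In this regime, exact knowledge of the hidden mechanisms does not let the chief exclude any further explanation of a small anomaly.

### Confederates who coordinate

Confederates who know one another may also agree on a secret random schedule. We model this by a **coin**, a hidden root that is a parent of every member of $K$. Call the resulting graph $G^K$, and call a set of confederates with a coin a **ring**.

The laws available to the ring form a polytope $\mathcal P_K$, the convex hull of the laws of its pure deviations. The honest law lies in its relative interior, because a positive protocol gives positive weight to every pure deviation.

We say that $K$ **can frame** a ring $L$ if every law of $\mathcal P_L$ sufficiently near the honest law lies in $\mathcal P_K$. Equivalently, $\mathcal P_L$ lies in the affine hull of $\mathcal P_K$.

For $s\in O$, start from $O$ and repeatedly delete a head node other than $s$, or pass to the component of $s$, until neither step changes the set. The result is the **core** $\langle s\rangle$, which is the reachable closure of [17]. It is intrinsic and has head $\{s\}$.

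Every reachable set containing $s$ contains $\langle s\rangle$. Indeed, passing to a component cannot split the connected set $\langle s\rangle$, and no member of it other than $s$ is a head node of any superset.

A ring $K$ has the **framing** pattern for a node $d$ if, for every $s\in O$ with $d\in T(s)$, the ring touches the core $\langle s\rangle$ computed in $G^K$. This can be checked in time polynomial in the size of the graph. Finally, put
$$D(K)=\sum\big\{\dim E_S:\ S\text{ is intrinsic in }G^K\text{ and touched by }K\big\}.$$

**Theorem 3:** *Suppose the hidden variables are wide. In almost every honest model, for all rings $K$ and $L$:*

*(a) $\mathcal P_K$ has dimension $D(K)$. A law generated by $G^K$ and sufficiently near the honest law lies in $\mathcal P_K$ if and only if $K$ touches every intrinsic set of $G^K$ whose fingerprint is altered.*

*(b) $K$ can frame $L$ if and only if $K$ has the framing pattern for every member of $L$.*

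PROOF: (a) Work in $G^K$. The coin touches a set exactly when $K$ does, so the ring preserves all untouched fingerprints. Let $F$ be the smooth map from positive laws to the touched fingerprints, with values in $\mathbb R^{D(K)}$. Let $\Psi$ be the polynomial map that rebuilds the law from these, holding the others at their honest values. By Lemma 1, $\mathcal P_K$ lies in the image of $\Psi$, so its dimension is at most $D(K)$.

Apply Theorem 1 to $G^K$ with a wide coin. By Fubini's theorem, for almost all honest mechanisms outside $K$, the image under $F$ of the positive laws of $\mathcal P_K$ contains an open set. Hence the dimension is exactly $D(K)$.

On the relative interior of $\mathcal P_K$, the composition $\Psi\circ F$ is the identity. So $F$ is a local diffeomorphism there, and in particular at the honest law. The ring can therefore match any nearby values of the touched fingerprints. The criterion follows as in Theorem 2.

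(b) Suppose the pattern holds for every member of $L$. An intrinsic set of $G^K$ touched by $d\in L$ contains some $s$ with $d\in T(s)$. It then contains $\langle s\rangle$, so $K$ touches it.

By (a), all small deviations of $L$ that use no coin give laws in $\mathcal P_K$. The law is a polynomial in the mechanisms, so all deviations of $L$ without a coin give laws in the affine hull of $\mathcal P_K$. So do their convex combinations.

Conversely, suppose $d\in L$ lies in $T(s)$ and $K$ does not touch $\langle s\rangle$. Then $F_{\langle s\rangle}$ involves neither $K$ nor the coin, and is constant on the positive laws of $\mathcal P_K$. By Theorem 1 in $G^K$, node $d$ can change this fingerprint in almost every honest model. It is affine in $P_d$, so arbitrarily small deviations change it. Their laws are outside $\mathcal P_K$. Q.E.D. $\square$

In our example, agent 0 can frame agent 1 or agent 3. Agents 1 and 2 without a coin cannot imitate all small deviations of agent 3, because neither touches $\{3\}$. With a coin, the core of node 3 becomes $\{1,2,3\}$ and $D(\{1,2\})=7$, the dimension of the whole simplex of laws. The pair can then produce any small anomaly and frame anyone. A pair may thus be capable of much more than its members are separately.

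### Which ring is more likely?

Suppose the chief knows the honest model and has a list of candidate rings. Call her prior **regular** if every candidate $K$ has positive probability and, given $K$, the law has a bounded density on $\mathcal P_K$ that is positive and continuous in the relative interior. The next result combines Theorem 3 with Schwarz's estimate of a marginal likelihood [16].

**Theorem 4:** *Suppose the hidden variables are wide and the prior is regular. For almost every honest model, the following holds whenever $N$ cases are drawn independently from a law $P^*$ that is sufficiently near the honest law and is available to some candidate.*

*Let $D^*$ be the least $D(K)$ among candidates with $P^*\in\mathcal P_K$. The posterior probability of each such candidate is of exact order*
$$N^{-(D(K)-D^*)/2}$$
*in probability. That of every other candidate decays exponentially.*

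PROOF: Choose the neighborhood so that $P^*$ is positive and lies in the relative interior of every $\mathcal P_K$ containing it. If $N_x$ counts the cases with record $x$, the log-likelihood ratio of $P^*+\eta$ against $P^*$ is
$$\sum_xN_x\log(1+\eta_x/P^*_x).$$
We have $\log(1+r)\ge r-r^2$ for $|r|\le1/2$. We also have $\log(1+r)\le r-cr^2$, for some $c>0$, on the bounded range of $r$ that can occur.

Since $\sum_x\eta_x=0$, the linear terms total $O_p(\sqrt N)\|\eta\|$. With probability tending to one, the quadratic terms are of order $N\|\eta\|^2$. If $P^*\in\mathcal P_K$, integrating the likelihood ratio over the $D(K)$ dimensions of $\mathcal P_K$ therefore gives exact order $N^{-D(K)/2}$.

If $P^*\notin\mathcal P_K$, it has positive distance from that polytope. By Pinsker's inequality and the law of large numbers, the likelihood ratio is then exponentially small throughout $\mathcal P_K$. Bayes' rule completes the proof. Q.E.D. $\square$

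Observers need no common prior to agree on these exponents. For almost every law of $\mathcal P_K$ near the honest law, the candidates that explain it are exactly those that can frame $K$. If $K$ is a candidate, the posterior then settles on those that both frame and are framed by $K$.

A strategic ring can exploit the chief's preference for the weakest explanation. In the example, $D(\{0,3\})=5$. If agents 1 and 2 imitate a small deviation of that innocent pair, the odds of the guilty pair against the innocent one fall like $1/N$.

## 6. USING FINGERPRINTS TO ANTICIPATE SABOTAGE

The confederates most to be feared are those who can lower the organization's utility while leaving the law unchanged.

Let $U$ be the organization's utility node, and let $O_U$ be its observed ancestors. Rescale $U$ to take values in $(0,1)$. For the analysis only, add an observed binary leaf $u$ with the same parents, equal to 1 with probability $U$. Expected utility is then $P(x_u=1)$. The word "law" still refers to $O$ alone.

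Let $C$ be the component of $O_U\cup\{u\}$ containing $u$, and put $Z=O_U\setminus C$. A node has the **sabotage** pattern if it touches $C$. This too can be checked in polynomial time. Part (a) below is a familiar consequence of d-separation, and part (b) is its converse for almost all parameters.

**Theorem 5:** *(a) Suppose no member of $K$ has the sabotage pattern. Then, for all domains, honest models and utilities, every deviation of $K$ that preserves the law also preserves expected utility, even with a coin.*

*(b) Suppose the hidden variables are wide and $d$ has the sabotage pattern. Then, for almost every honest model and utility table, $d$ alone can lower expected utility while preserving the law exactly.*

PROOF: (a) Neither $K$ nor its coin touches $C$. By (2),
$$Q[O_U\cup\{u\}]=\frac{Q[C]}{Q[C\setminus\{u\}]}\;Q[O_U],$$
and the ratio keeps its honest value. Both $O_U$ and $O_U\cup\{u\}$ contain all their observed ancestors, so their $Q$ functions are marginal distributions. Hence the law determines $P(x_u=1)$.

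(b) Work with the observed set $O\cup\{u\}$. The definition of width leaves room for this extra binary variable. The set $O$ is reachable by deleting $u$. The set $O_U\cup\{u\}$ is reachable by deleting the other observed nodes in reverse topological order. Thus $C$ is intrinsic.

By Theorem 1, for all small $\varepsilon$ of either sign, $d$ can add $\varepsilon g$ to $F_C$ and preserve every other fingerprint, where
$$g=\prod_{s\in\mathrm{Head}(C)}\big(\mathbf 1[x_s=1]-\mathbf 1[x_s=0]\big)\prod_{a\in\mathrm{In}(C)}\mathbf 1[x_a=1].$$
By Lemma 1(b), the law is unchanged, and so is $Q[Z]$, whose components are reachable. By (3), $Q[C]$ changes by $\varepsilon g$. Expected utility therefore changes by
$$\varepsilon\sum_{x_{O_U}}g(x_{O_U},x_u{=}1)\,Q[Z].\tag{7}$$

The sum in (7) is a polynomial in the mechanisms of $T(Z)$. To see that it is not identically zero, let each node of $T(Z)$ take the value 1 when all its parents equal 1, and 0 otherwise. The configuration of all ones contributes 1. Any other contribution requires a head node $s\ne u$ of $C$ to equal 0.

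Follow a directed path from such an $s$ to $u$. It lies in $T(C)\cup T(Z)$. Since $s$ is a head node, its first step enters $T(Z)$. The last node before it returns to $T(C)$ must be observed, and so belongs to $\mathrm{In}(C)$. The value 0 propagates to this node, making $g$ vanish. Thus the sum equals 1 for these mechanisms.

The sum is consequently nonzero in almost every honest model, and one sign of $\varepsilon$ lowers utility. Since the conclusion is unaffected by positive affine rescaling of $U$, it holds for almost every real utility table. Q.E.D. $\square$

In the example, suppose utility depends on the briefing and on the final action. Agents 0, 1 and 3 can then each do harm unseen. Agent 2 influences utility through his order, but any harm he does shows in the chief's data. With wide hidden variables and almost all parameters, a pair can do unseen harm only if one of its members can do so alone. Collusion creates new ways to frame the innocent, but it does not make harmless agents capable of sabotage.

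## 7. CONCLUSION & FUTURE WORK

We have studied whether the graph of an organization can tell its chief whom to fear and whom to suspect. When the hidden variables are wide, it can, for every graph and almost all parameters. The reason is that confederates can independently forge small changes to every fingerprint they touch. This yields exact criteria for explaining small anomalies, for framing and for unseen sabotage, together with the rates at which a Bayesian chief's suspicions move.

Two limitations remain. The results on blame are local, and we give no lower bound on the size of the neighborhood, which depends on the honest model. Large anomalies may exclude further suspects through inequality constraints. Also, when hidden variables are too narrow to support forging, the fingerprint tests remain valid but the chief may have stronger ones. Describing those tests is a natural next step.
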